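# ON THE ORDER OF RELATIVE CONVEXITY IN NONLINEAR PROGRAMMING WITH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

Tagawa [1] studied the problem (P): Minimize $f(x)$ subject to $x\in A$, $g(x)\in B$ and $h(x)=0$. Here $A$ is a subset of a Banach space $X$, $B$ is a closed convex cone with non-empty interior in a Banach space $Y$, and $h$ has values in $R^m$. His multiplier rule holds on the local closed convex cone $P(A,\bar x)$, which can be much larger than the tangent cone of $A$. It assumes that $A$ is *locally relatively convex*: a convex combination of points of $A$ near $\bar x$ belongs to $A$ whenever it satisfies the constraints on $g$ and $h$.

Ordinary convexity is tested on pairs of points. Relative convexity cannot be tested in this way, since the partial combinations of a feasible combination need not be feasible. We shall say that the hypothesis holds *of order $k$* if it holds for combinations of at most $k$ points, and ask how small $k$ can be. There are three answers.

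1. Suppose that the data are differentiable at the optimal point as in [1], that $h$ is continuous near it, and that there are $p$ scalar inequalities with linear differentials. The least order which guarantees the multiplier rule is $m+1+\max\{p,1\}$. If the feasible set has a tangent direction which is strictly feasible for the cone constraint, order $m+2$ suffices for every $Y$ and $B$. Both numbers are sharp for quadratic data and compact $A$.

2. Suppose that there are only equality constraints, that $h$ is of class $C^1$, that $A$ is closed, and that the regularity assumption of [1] holds. Then order $m+2$ implies Tagawa's hypothesis itself, and order $m+1$ does not.

3. Without the regularity assumption, the order which implies Tagawa's hypothesis depends on curvature. Suppose that the constraint set is a $C^2$ hypersurface in $R^n$ whose second fundamental form at $\bar x$ is non-degenerate, of signature $(n_+,n_-)$. The least such order is
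$$\max\{3,\ n_++1,\ n_-+1\}.$$
For closed sets $A$ it is the same when the form is indefinite, but it is $3$ in every dimension when the form is definite.

Section 2 contains the definitions and two lemmas on polyhedral cones. The first two results are proved in Section 3 and the third in Section 4. Section 5 applies them to descent by feasible mixtures and to subsets of quadrics.

## § 2. Preliminaries.

We write $G=\{x\mid g(x)\in B\}$ and $H=\{x\mid h(x)=0\}$. For a set $S$, let $\operatorname{co}_kS$ be the set of convex combinations of at most $k$ of its points, and $\operatorname{cone}S$ the convex cone which it generates. The tangent cone $LC(S,\bar x)$ consists of the limits of $(x_j-\bar x)/t_j$ with $x_j\in S$ and $t_j\downarrow0$; it is closed. The cone $P(A,\bar x)$ is the intersection, over all neighborhoods $N$ of $\bar x$, of the closures of $\operatorname{cone}(A\cap N-\bar x)$.

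A mapping $g$ is *differentiable at $\bar x$ in the sense of Neustadt* if
$$g'(v)=\lim_{t\downarrow0,\ w\to v}\frac{g(\bar x+tw)-g(\bar x)}{t}$$
exists for each $v$. The differential $g'$ is positively homogeneous. It is *$B$-convex* if $g'(u+v)-g'(u)-g'(v)\in B$ for all $u,v$.

**DEFINITION 2.1.** Let $A,D\subset X$ and $\bar x\in A\cap D$. The set $A$ is *locally relatively convex of order $k$ with respect to $D$ at $\bar x$* if some convex neighborhood $N$ of $\bar x$ satisfies
$$\operatorname{co}_k(A\cap N)\cap D\subset A.\tag{2.1}$$

With $\operatorname{co}$ in place of $\operatorname{co}_k$, this is Definition 2.1 of [1]. Condition (2.1) passes to smaller convex neighborhoods, and it says that $S=A\cap N$ satisfies $\operatorname{co}_kS\cap D\subset S$.

If $D$ is an affine subspace of codimension $m\ge1$, order $m+1$ implies Tagawa's condition. Indeed, $S\cap D$ is then convex, and the vertices of the section of a simplex by $D$ lie in faces of dimension at most $m$ (compare Dubins [2]). Our question therefore concerns nonlinear constraints and inequalities.

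The *support* of $c\in R^r$ is the set of indices of its non-zero coordinates, and $R^I$ denotes the space of vectors supported in $I$. The next lemma is a form of the basis decomposition theorem of Walkup and Wets [3].

**LEMMA 2.1.** *Let $M:R^r\to R^d$ be linear. There is a continuous mapping $\gamma:M(R^r_+)\to R^r_+$ such that $\gamma(0)=0$, $M\gamma(z)=z$, and $\gamma(z)$ has at most $d$ non-zero coordinates.*

PROOF. Choose a linear functional $\omega$ with positive coefficients which does not vanish identically on any non-zero space of the form $\ker M\cap R^I$. It attains its minimum on $\{c\ge0\mid Mc=z\}$. If a minimizer has support $I$, then $\omega$ vanishes on $\ker M\cap R^I$. Hence $M$ is injective on $R^I$, and $|I|\le d$. Applied to the midpoint of two minimizers, this shows that the minimizer $\gamma(z)$ is unique.

If $I$ is the support of $\gamma(z)$, then $\gamma(Mc)=c$ for all $c\in R^I_+$. Otherwise $\gamma(z)+\varepsilon(\gamma(Mc)-c)$ would improve on $\gamma(z)$ for small $\varepsilon>0$. Thus $\gamma$ is linear on each of finitely many closed cones covering its domain. Q. E. D.

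**LEMMA 2.2.** *Let $M(R^r_+)=R^m$, and let $c$ span an extreme ray of $R^r_+\cap\ker M$. There is a continuous mapping $\sigma$ from a neighborhood of $0\in R^m$ into $R^r_+$ such that $\sigma(0)=c$, $M\sigma(z)=z$, and $\sigma(z)$ has at most $m+1$ non-zero coordinates.*

PROOF. Let $I$ be the support of $c$. By extremality, $\ker M\cap R^I$ is the line through $c$, so $L=M(R^I)$ has dimension $|I|-1$. Let $\pi:R^m\to R^m/L$ be the quotient map and $J:L\to R^I$ a linear right inverse of $M$. Take $\gamma$ from Lemma 2.1 for $\pi M$, and put
$$\sigma(z)=c+\gamma(\pi z)+J\bigl(z-M\gamma(\pi z)\bigr).$$
This vector is non-negative for small $z$. Its support has at most $|I|+m-(|I|-1)=m+1$ elements. Q. E. D.

## § 3. Nonlinear programming under relative convexity of finite order.

Let $\bar x$ be feasible for (P), and put $D=G\cap H$. We make the following assumption.

(D) The mappings $f,g,h$ are differentiable at $\bar x$ in the sense of Neustadt, with continuous differentials. The differential $f'$ is convex, $g'$ is $B$-convex, and $h'$ is linear. The mapping $h$ is continuous near $\bar x$.

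This is hypothesis (b) of Theorem 3.1 in [1], together with the continuity which is used there in applying Brouwer's theorem. The set of strictly feasible directions,
$$K=\{v\in X\mid g'(v)+s\,g(\bar x)\in\operatorname{int}B\ \text{ for some }s\ge0\},$$
is open and is stable under addition and multiplication by positive numbers. If there is no cone constraint, we take $Y=\{0\}$, and then $K=X$.

**THEOREM 3.1.** *Let $\bar x$ be a local optimal solution of (P), and assume (D) and (2.1). Suppose that either*

*(i) $k\ge m+2$ and $LC(A\cap D,\bar x)\cap K\ne\emptyset$, or*

*(ii) $Y=R^p$, $g'$ is linear, and $k\ge m+1+\max\{p,1\}$.*

*Then there exist $\eta\in R$, $y^*\in Y^*$ and $\alpha\in R^m$, not all zero, such that*
$$\eta\ge0,\qquad y^*\le0\ \text{on }B,\qquad y^*(g(\bar x))=0,\tag{3.1}$$
$$\eta f'(v)+y^*(g'(v))+\alpha\cdot h'(v)\ge0\tag{3.2}$$
*for all $v$ in the closure of $\operatorname{cone}(A\cap N-\bar x)$, and in particular for all $v\in P(A,\bar x)$.*

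We shall reach a given direction through many small feasible steps, each of which uses few points. In the next two lemmas we assume (D), take $\bar x=0$, and let $S$ be any set with $0\in S$ and $\operatorname{co}_kS\cap D\subset S$. Put $C=\operatorname{cone}S$ and $T=LC(S\cap D,0)$. Given $a_1,\dots,a_r\in S$, write $Ec=\sum c_ia_i$ and $M=h'E$.

**LEMMA 3.1.** *Let $\sigma$ be a continuous mapping from a neighborhood of $0\in R^m$ into $R^r_+$ such that $M\sigma(z)=z$ and $\sigma(z)$ has at most $k-1$ non-zero coordinates. If $u\in T$ and $v=u+E\sigma(0)\in K$, then $v\in T$.*

PROOF. Take $x_j\in S\cap D$ and $t_j\downarrow0$ with $x_j/t_j\to u$. Then $h'(u)=0$. For $z$ in a small closed ball about $0$ and for large $j$, the point
$$y_j(z)=\Bigl(1-t_j\sum_i\sigma_i(z)\Bigr)x_j+t_jE\sigma(z)$$
lies in $\operatorname{co}_kS$, and $y_j(z)/t_j\to u+E\sigma(z)$ uniformly. By (D) and the compactness of the ball, the continuous mappings $z\mapsto z-h(y_j(z))/t_j$ tend uniformly to zero. By Brouwer's theorem they have fixed points $z_j\to0$.

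The points $y_j=y_j(z_j)$ lie in $H$, and $y_j/t_j\to v$. With $s$ as in the definition of $K$,
$$g(y_j)=(1-st_j)g(0)+t_j\bigl(sg(0)+g'(v)+o(1)\bigr)\in B$$
for large $j$. Hence $y_j\in S\cap D$. Q. E. D.

**LEMMA 3.2.** *If $k\ge m+2$, $h'(C)=R^m$ and $T\cap K\ne\emptyset$, then $C\cap\ker h'\cap K\subset T$.*

PROOF. Let $u\in T\cap K$ and $0\ne w\in C\cap\ker h'\cap K$. Choose the $a_i$ so that $M(R^r_+)=R^m$ and $w=Ec$ with $c\ge0$. Write $c=c^1+\dots+c^l$, where each $c^i$ spans an extreme ray of $R^r_+\cap\ker M$.

Fix $\rho>0$. Starting from $u$, add the vectors $(\rho/j)Ec^1,\dots,(\rho/j)Ec^l$ in turn, and perform this cycle $j$ times. Every point obtained is within $O(1/j)$ of the compact segment $[u,u+\rho w]\subset K$. For large $j$ all these points lie in $K$, so Lemmas 2.2 and 3.1 show successively that they lie in $T$. Thus $u+\rho w\in T$. Divide by $\rho$ and let $\rho\to\infty$. Q. E. D.

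PROOF OF THEOREM 3.1. Take $\bar x=0$ and $S=A\cap N$. If $h'(C)\ne R^m$, some $\alpha\ne0$ is non-negative on this convex cone, and we may take $\eta=0$, $y^*=0$. Suppose then that $h'(C)=R^m$. We claim that
$$C\cap\ker h'\cap K\subset T.\tag{3.3}$$

Under (i), and under (ii) with $p=0$, this is Lemma 3.2. Under (ii) with $p\ge1$, let $w$ belong to the left side, and choose $E$ and $c$ as in the preceding proof. Let $\gamma$ and $\tilde\gamma$ be given by Lemma 2.1 for $M$ and for $\tilde M=(g'E,M)$. The vector
$$\sigma(z)=\tilde\gamma\bigl(\tilde M(c+\gamma(z))\bigr)$$
has at most $m+p\le k-1$ non-zero coordinates. Also $M\sigma(z)=z$ and $g'(E\sigma(0))=g'(w)$. Lemma 3.1 with $u=0$ gives $E\sigma(0)\in T\cap K$, and Lemma 3.2 now gives (3.3).

By optimality, $f'\ge0$ on $T$. In view of (3.3), the convex set
$$\bigl\{(f'(w)+\tau,\ g(0)+g'(w)-b,\ h'(w))\ \bigm|\ w\in C,\ \tau>0,\ b\in\operatorname{int}B\bigr\}$$
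does not contain the origin. It has interior points: choose $E$ with $M(R^r_+)=R^m$ and use $w=E\gamma(z)$ for small $z$ to obtain a neighborhood of $(1,g(0)-b,0)$. Hence some non-zero functional $(\eta,y^*,\alpha)$ is non-negative on it. Taking $w=0$ and scaling $\tau$ and $b$ gives (3.1). Letting $\tau,b\to0$ gives (3.2) on $C$, and by continuity on its closure. Q. E. D.

**THEOREM 3.2.** *Let $m,p\ge0$ and $d=m+\max\{p,1\}$. There is a problem (P) in $R^{2d}$, with quadratic polynomials $f,g,h$, with $B=-R^p_+$ and with compact $A$, such that*
$$\operatorname{co}_dA\cap D\subset A$$
*and $0$ is the unique optimal solution, but no non-zero multipliers satisfy (3.1) and (3.2) on $P(A,0)$.*

PROOF. Write points as $(z,y)\in R^d\times R^d$, and let $z^2$ be the coordinatewise square. Put $u=y-z^2$ and $s=u_1+\dots+u_d$, and define
$$f=|z|^2-s,\qquad h_i=u_i-u_d\quad(1\le i\le m),\qquad g_j=\frac{s}{2d}-u_{m+j}\quad(1\le j\le p).$$
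At each point of $D$ with $s>0$ we have
$$u_i\ge s/(2d)\qquad(1\le i\le d).\tag{3.4}$$

Let $\delta=1/(3d)$, and let $v_1,v_2,\dots$ run periodically through the vectors $\pm e_1,\dots,\pm e_d$. Let $A$ consist of the origin and the points $(z,z^2)$ with $z=\delta^jv_j$. Since $u=0$ on $A$, all of $A$ is feasible and $0$ is the unique optimal solution.

Consider a combination, with positive weights $\lambda_a$, of $r$ distinct points $(z_a,z_a^2)$ of $A$, where $2\le r\le d$ and $|z_1|>\dots>|z_r|$. At this combination,
$$u=\sum_{a<b}\lambda_a\lambda_b(z_a-z_b)^2,\qquad s=\sum_{a<b}\lambda_a\lambda_b|z_a-z_b|^2>0.$$
Some coordinate $i$ vanishes at all of $z_1,\dots,z_{r-1}$. Since $|z_r|\le|z_a-z_r|/(3d-1)$ for $a<r$,
$$u_i\le\sum_{a<r}\lambda_a\lambda_r|z_r|^2\le\frac{s}{(3d-1)^2}<\frac{s}{2d}.$$
By (3.4), the combination is not in $D$. Hence $\operatorname{co}_dA\cap D=A$.

Arbitrarily near $0$, the set $A$ contains points $(ae_i,a^2e_i)$ and $(-be_i,b^2e_i)$ with $a,b>0$. A positive combination of these equals $(0,e_i)$. Thus $P(A,0)\supset\{0\}\times R^d_+$.

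Suppose that multipliers exist, with $y^*=(\mu_1,\dots,\mu_p)\ge0$. At the vector $(0,e_1+\dots+e_d)$, inequality (3.2) reads $-\eta d-\frac12\sum\mu_j\ge0$. Hence $\eta=0$ and $y^*=0$. Since $h'(\{0\}\times R^d_+)=R^m$, also $\alpha=0$. Q. E. D.

Thus the order in (ii) cannot be lowered, and the case $p=0$ shows the same for (i). If $g$ is replaced by the single function $\max_jg_j$, the proof is unchanged. So, without the direction required in (i), no order depending only on $m$ suffices, even for one inequality with a convex differential.

We next consider equality constraints alone. For these, the Regularity Assumption (RA) of [1] reads $h'(P(A,\bar x))=R^m$.

**THEOREM 3.3.** *Let $h$ be of class $C^1$ near $\bar x\in A\cap H$, let $A$ be closed, and let $h'(P(A,\bar x))=R^m$. If $A$ is locally relatively convex of order $m+2$ with respect to $H$ at $\bar x$, then it is locally relatively convex there in the sense of [1]. The order $m+2$ cannot be replaced by $m+1$.*

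PROOF. Let $S=A\cap N$. The convex cone $h'(\operatorname{cone}(S-\bar x))$ is dense in $R^m$, hence equal to $R^m$. Choose $a_1,\dots,a_r\in S$ such that $0$ is interior to the convex hull of the vectors $h'(a_i-\bar x)$. There are $\beta,\rho>0$ such that the following hold in the closed ball $V$ with center $\bar x$ and radius $2\rho$:

- for $z\in V$, each $e\in R^m$ equals $Dh(z)w$ for some $w\in\operatorname{cone}\{a_i-z\}$ with $\|w\|\le\beta|e|$;
- for $y,z\in V$, we have $|h(y)-h(z)-Dh(z)(y-z)|\le\|y-z\|/(2\beta)$.

It suffices to show that every $y\in\operatorname{co}S\cap H$ with $\|y-\bar x\|\le\rho$ belongs to $A$. Let $\Pi$ be the convex hull of finitely many points of $S$, including $\bar x$ and the $a_i$, such that $y\in\Pi$. Let $z$ be a point of the compact set $\Pi\cap A\cap H\cap V$ nearest to $y$.

Choose $w$ as above for $e=-Dh(z)(y-z)$. Then $\|w\|\le\|y-z\|/2$, and $v=y-z+w$ belongs to $\operatorname{cone}(\Pi\cap A-z)\cap\ker Dh(z)$. Lemma 3.2, applied at $z$ to the set $\Pi\cap A$ with $Y=\{0\}$, gives $v\in LC(\Pi\cap A\cap H,z)$. But
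$$\|y-z-tv\|\le(1-t/2)\|y-z\|\qquad(0<t<1).$$
If $z\ne y$, this produces a point of $\Pi\cap A\cap H$ nearer to $y$ than $z$. Such a point lies in $V$, which is a contradiction. Hence $y\in A$.

The example of Theorem 3.2 with $p=0$ satisfies the hypotheses with order $m+1$. By Theorem 3.1, it is not locally relatively convex. Q. E. D.

The use of Brouwer's theorem in Lemma 3.1 follows Neustadt [4] and Tagawa [1]; see also Halkin [5]. The more recent rules of Yilmaz [6] and of Bachir and Blot [7] weaken the differentiability assumptions or generalize the cone constraint, and do not concern relative convexity. For linear constraints, decomposition into directions with at most $m+1$ components is familiar from coordinate descent (Tseng and Yun [8]). Lemma 2.2 allows such a direction to be corrected onto a nonlinear constraint with no more than $m+1$ components.

## § 4. Relative convexity with respect to a hypersurface.

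We now drop the regularity assumption and the closedness of $A$. Let $n\ge2$, and let $h$ be a real function of class $C^2$ near $\bar x\in R^n$, with $h(\bar x)=0$ and $Dh(\bar x)\ne0$. The restriction $q$ of $D^2h(\bar x)$ to $\ker Dh(\bar x)$ is, up to a factor, the second fundamental form of $H$. Let $n_+,n_-,n_0$ be the numbers of its positive, negative and zero eigenvalues. Then
$$\iota=\max\{n_+,n_-\}+n_0$$
is the largest dimension of a subspace on which $q$ is semidefinite.

Let $\kappa$ be the least $k$ such that every set which is locally relatively convex of order $k$ with respect to $H$ at $\bar x$ is locally relatively convex there. Let $\kappa_c\le\kappa$ be the corresponding number for closed sets.

**THEOREM 4.1.** *We have $\kappa\le\max\{3,\iota+1\}$. If $q$ is non-degenerate, then*
$$\kappa=\max\{3,\iota+1\},\qquad \kappa_c=\begin{cases}\kappa&\text{if $q$ is indefinite,}\\ 3&\text{if $q$ is definite.}\end{cases}$$

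For the next three lemmas, let $S$ satisfy $\operatorname{co}_3S\cap H\subset S$. Let $a_0,\dots,a_l\in S$, and suppose that $h$ is of class $C^2$ near their convex hull. Introduce homogeneous weights by
$$x(\lambda)=\sum\lambda_ia_i\Big/\sum\lambda_i,\qquad\theta(\lambda)=h(x(\lambda)).$$
Let $Z$ be the set of zeros of $\theta$ in $R^{l+1}_+\setminus\{0\}$, and let $Z_S=\{\lambda\in Z\mid x(\lambda)\in S\}$. Both sets are invariant under positive scaling. The hypothesis on $S$ gives the following rule.

(R) If $\lambda\in Z_S$, $\mu\in Z$, $\mu\ge\lambda$, and $\mu$ differs from $\lambda$ in at most two coordinates, then $\mu\in Z_S$.

Call $\nu\in Z$ *transversal* if $\nu_i\,\partial_i\theta(\nu)\ne0$ for some $i$.

**LEMMA 4.1.** *Let $\nu\in Z$ be transversal.*

*(a) If $\nu\in Z_S$, then all points of $Z$ near $\nu$ lie in $Z_S$.*

*(b) If $\nu\notin Z_S$ and all $\nu_i$ are positive, then no point near $\nu$ lies in $Z_S$.*

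PROOF. Divide the indices into $I_+,I_-,I_0$ according to the sign of $\partial_i\theta(\nu)$. Since $\sum\nu_i\partial_i\theta(\nu)=0$, there are $i_+\in I_+$ and $i_-\in I_-$ with $\nu_{i_\pm}>0$. We claim that, for small $\varepsilon>0$, the conditions
$$\lambda\in Z_S,\quad\mu\in Z,\quad\lambda\le\mu,\quad|\lambda-\nu|\le\varepsilon^2,\quad|\mu-(1+\varepsilon)\nu|\le\varepsilon^2$$
imply $\mu\in Z_S$.

The box with corners $\lambda$ and $\mu$ has diameter $O(\varepsilon)$, and its sides in the directions $i_\pm$ have length at least $\varepsilon\nu_{i_\pm}/2$. On this box, $\partial_i\theta=\partial_i\theta(\nu)+o(1)$ as $\varepsilon\to0$.

Starting at $\lambda$, raise each coordinate $i\in I_0$ in turn to $\mu_i$. Each such move changes $\theta$ by $o(\varepsilon)$, and we restore $\theta=0$ by raising one of the coordinates $i_\pm$ by $o(\varepsilon)$. We stay in the box, and by (R) we stay in $Z_S$.

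Suppose that the current point is not yet $\mu$. Since $\theta$ vanishes at both points, strict monotonicity shows that some coordinate $i\in I_+$ and some coordinate $j\in I_-$ are below their targets. Raising only $i$ to its target makes $\theta$ positive, and raising only $j$ makes it negative. On the two edges joining these points through the point where both are raised, $\theta$ has a zero. By (R) this zero is in $Z_S$, and at least one more of its coordinates is at the target. After finitely many repetitions we reach $\mu$, which proves the claim.

Now let $\nu'\in Z$ be sufficiently near $\nu$. For (a), take $\lambda=\nu$ and $\mu=(1+\varepsilon)\nu'$. For (b), suppose that $\nu'\in Z_S$, and take $\lambda=\nu'$ and $\mu=(1+\varepsilon)\nu$. Q. E. D.

**LEMMA 4.2.** *Suppose that every point of $Z$ with a zero coordinate lies in $Z_S$. If $\nu$ is such a point and $D\theta(\nu)\ne0$, then all points of $Z$ near $\nu$ lie in $Z_S$.*

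PROOF. We may assume that $\partial_0\theta(\nu)\ne0$. In a small box about $\nu$ in $R^{l+1}$, we have $\partial_0\theta\ne0$, and the zeros of $\theta$ form a graph $\lambda_0=\psi(\lambda_1,\dots,\lambda_l)$. Fix $0<c<1$ such that $c\nu$ is in this box. Every $\lambda\in Z$ sufficiently near $\nu$ satisfies $\lambda\ge c\nu$. Suppose that such a $\lambda$ is not in $Z_S$; its coordinates are then positive.

Lower $\lambda_1,\dots,\lambda_l$ one after another to the corresponding coordinates of $c\nu$, keeping the point on the graph. This path ends at $c\nu$. Let $\mu$ be its first point with a zero coordinate, so that $\mu\in Z_S$. The earlier points have positive coordinates and are transversal. By Lemma 4.1 and connectedness, none of them is in $Z_S$.

If $\mu_0>0$, then $\mu$ is transversal, and this contradicts Lemma 4.1(a). If $\mu_0=0$, the points just before $\mu$ are $\ge\mu$ and differ from it in two coordinates. This contradicts (R). Q. E. D.

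**LEMMA 4.3.** *Let $a_0,\dots,a_l$ be the vertices of a simplex $\Sigma$, $l\ge2$, and suppose that $\partial\Sigma\cap H\subset S$. Let $\Lambda$ be the linear space parallel to $\Sigma$. Assume that either*

*(α) some $e\in\Lambda$ satisfies $Dh(x)e>0$ on $\Sigma$, or*

*(β) some $e_+,e_-\in\Lambda$ satisfy $D^2h(x)(e_+,e_+)>0>D^2h(x)(e_-,e_-)$ on $\Sigma$.*

*Then $\Sigma\cap H\subset S$.*

PROOF. We work in the affine hull $L$ of $\Sigma$. The set $U=(\Sigma\cap H)\setminus S$ lies in the interior of $\Sigma$. Lemmas 4.1 and 4.2 give the following property.

(∗) If $x\in\overline U$ and $Dh(x)$ does not vanish on $\Lambda$, then $U$ contains a neighborhood of $x$ in $H\cap L$.

In case (α), the set $U$ is therefore compact and open in $H\cap L$. By the implicit function theorem, its projection along $e$ is a compact open subset of $R^{l-1}$. Hence $U$ is empty.

In case (β), suppose that $y\in U$, and put
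$$\phi(s,t)=h(y+se_++te_-),\qquad F=\{(s,t)\mid y+se_++te_-\in\overline U\}.$$
The set $F$ is compact. If $\nabla\phi\ne0$ at a point of $F$, then by (∗) $F$ contains an open arc of the curve $\phi=0$ through that point. Along the tangent vector $(-\phi_t,\phi_s)$, the function $J=\phi_s\phi_t$ has derivative
$$-\phi_tJ_s+\phi_sJ_t=-\phi_{ss}\phi_t^2+\phi_{tt}\phi_s^2<0.\tag{4.1}$$
So $J$ attains its maximum and its minimum on $F$ at critical points of $\phi$. Hence $J=0$ on $F$, and by (4.1) all points of $F$ are critical.

In particular, the origin is a critical point. Since $\phi_{ss}>0>\phi_{tt}$, it is non-degenerate, and so it is isolated in $F$. Near the origin, $\phi$ is positive on the punctured $s$-axis and negative on the punctured $t$-axis. Each open quadrant therefore contains zeros of $\phi$ arbitrarily near the origin, and these represent points of $S$. Choose one in each quadrant. The origin is in the convex hull of these four points, hence in that of three of them. Thus $y\in S$, a contradiction. Q. E. D.

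PROOF OF THEOREM 4.1. *The upper bound.* Let $k=\max\{3,\iota+1\}$. If a subspace $\Lambda$ has dimension greater than $\iota$, then either $\Lambda\not\subset\ker Dh(\bar x)$ or $q$ is indefinite on $\Lambda$. So the inequalities of (α) or (β) hold at $\bar x$. They persist for nearby points and nearby subspaces. By compactness of the Grassmannians, there is a ball $N_0$ about $\bar x$ such that each such $\Lambda$ satisfies (α) or (β) on all of $N_0$.

Let (2.1) hold with $D=H$ and $N\subset N_0$, and put $S=A\cap N$. If $\operatorname{co}S\cap H\not\subset S$, take a simplex of least dimension which has vertices in $S$ and meets $H\setminus S$. Its dimension is at least $k$, and it contradicts Lemma 4.3.

*The upper bound for closed sets when $q$ is definite.* Replace $h$ by $\pm h+ch^2$, with a suitable sign and large $c$. This leaves $H$ unchanged near $\bar x$, so we may assume that $h$ is strictly convex on a small ball $N$. Let $A$ be closed and satisfy (2.1) with $k=3$. Take $a_0=\bar x$ and any $a_1,\dots,a_l\in S=A\cap N$. On the standard simplex $\Delta$ of weights put
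$$b(\lambda)=Dh(\bar x)(x(\lambda)-\bar x),\qquad\Omega=\{\lambda\in\Delta\mid\theta(\lambda)>0,\ b(\lambda)<0\}.$$

For $\lambda\in\Omega$, the open segment from the vertex $e_0$ to $\lambda$ contains exactly one zero $\nu(\lambda)$ of $\theta$. It depends continuously on $\lambda$. It is transversal, since $\nu_0>0$ and $\partial_0\theta(\nu)<0$. The set $\Omega'=\{\lambda\in\Omega\mid\nu(\lambda)\in Z_S\}$ is therefore open in $\Omega$ by Lemma 4.1(a). It is closed in $\Omega$ because $A$ is closed.

From any point of a polytope one can reach a vertex by a polygonal path along which a given convex function does not decrease. Apply this to $\theta$ on a slice $\Delta\cap\{b=\text{const}\}$. It joins any point of $\Omega$, within $\Omega$, to a point $\lambda$ with at most two non-zero coordinates. Then $\nu(\lambda)$ has at most three, so $\lambda\in\Omega'$. Consequently $\Omega'=\Omega$.

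Let $y\in x(\Delta)\cap H$ be different from all the $a_i$. Then $y$ is not an extreme point of $x(\Delta)$, and $Dh(\bar x)(y-\bar x)<0$. By strict convexity there are $\lambda^j\in\Omega$ with $x(\lambda^j)\to y$. Since $h<0$ strictly between $\bar x$ and $y$, also $x(\nu(\lambda^j))\to y$. Thus $y\in A$, and $\kappa_c\le3$.

*The lower bounds.* Let $q$ be non-degenerate. Choose affine coordinates in which $\bar x=0$ and $H$ is locally the graph $z=\varphi(\xi)$, where $\varphi(0)=0$, $D\varphi(0)=0$, and $D^2\varphi(0)$ is diagonal with $\iota$ positive entries. Three constructions finish the proof.

(1) *We have $\kappa_c\ge3$.* A coordinate plane cuts $H$ in a curve $\Gamma(s)=(s,\psi(s))$ with $\psi''>0$ near $0$. For small $t>0$, let $a(t)=(t-\psi(t)/\psi'(t),0)$ be the point where the tangent at $\Gamma(t)$ meets the $s$-axis. Its abscissa is positive and increases with $t$.

If $0<s\le t$, then $a(t)$ is on or below the tangent at $\Gamma(s)$. So the segment $[a(t),\Gamma(s)]$ meets the curve only at $\Gamma(s)$. If $s>t$, the segment passes above $\Gamma(t)$, and it meets the curve in exactly one further point $\Gamma(r(s,t))$, where $0<r(s,t)<t$.

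Put $F_1=\{t_1\}$ with $t_1>0$ small. Inductively, choose $0<t_{j+1}<\frac12\min F_j$ and put
$$F_{j+1}=F_j\cup\{t_{j+1}\}\cup\{r(s,t_{j+1})\mid s\in F_j\}.$$
Let $A$ consist of $0$, the points $a(t_j)$, and the finite sets $\Gamma(F_j)$. It is compact and countable. Chords of the curve and segments of the $s$-axis give no new points of $H$, so by construction $\operatorname{co}_2A\cap H\subset A$. But each triangle with vertices $0,a(t_j),\Gamma(t_j)$ contains the uncountable arc $\Gamma([0,t_j])$. So $A$ is not locally relatively convex.

(2) *If $q$ is indefinite, then $\kappa_c\ge\iota+1$.* Keep the $\iota$ positive coordinates $u$ and one negative coordinate $w$, and set the others equal to zero. On a small product of a closed ball and an interval, $\varphi(u,w)$ is strictly convex in $u$ and strictly concave in $w$. Its minimizer $u(w)$ over the ball is unique and continuous, with $u(0)=0$. The minimum value $\chi(w)$ is strictly concave.

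Let $s_0,\dots,s_\iota$ be the vertices of a simplex in $R^\iota$ with barycenter $0$. For small $w_0>0$, define the compact set
$$A=\{(u(w)+ws_i,\ w,\ \chi(w))\mid0\le w\le w_0,\ 0\le i\le\iota\}.$$
If a convex combination $(u,w,z)$ of its points lies in $H$, then
$$\chi(w)\le\varphi(u,w)=z\le\chi(w).$$
Hence all the points used have the same $w$, and $u=u(w)$. For $w>0$ this requires all $\iota+1$ of them. Thus $\operatorname{co}_\iota A\cap H=\{0\}$. On the other hand, for each $w>0$ the barycenter of these $\iota+1$ points lies in $H\setminus A$.

(3) *If $q$ is definite, then $\kappa\ge n=\iota+1$.* Take $h$ strictly convex on a small ball $N$, as above. Choose distinct points $x_j\in H\cap N\setminus\{\bar x\}$ tending to $\bar x$, and put $\ell_j(x)=Dh(x_j)(x-x_j)$. Then $\ell_j<0$ on $H\cap N\setminus\{x_j\}$. For each $j$ we have $\sup_{i\ne j}\ell_i(x_j)<0$, because $\ell_i(x_j)\to Dh(\bar x)(x_j-\bar x)<0$ as $i\to\infty$.

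The gradients of the $\ell_i$ are bounded. So there is an $(n-1)$-simplex in $\{\ell_j=0\}$, with barycenter $x_j$ and diameter less than $1/j$, on which $\ell_i<0$ for all $i\ne j$. Let $V_j$ be its vertex set, and put
$$A=\{x\mid\ell_i(x)<0\text{ for all }i\}\cup\bigcup_jV_j.$$
The points of $H\cap N$ outside $A$ are exactly the $x_j$. On $A$ we have $\ell_j\le0$, with equality only on $V_j$. So $x_j\in\operatorname{co}V_j$, but $x_j\notin\operatorname{co}_{n-1}A$. Thus $A$ is locally relatively convex of order $n-1$, but not of order $n$. Q. E. D.

The closest earlier arguments concern the convex hull of a nonlinear section of a polytope. Hillestad and Jacobsen [9] reduce a reverse convex constraint to the edges of the polytope, and our passage to two non-zero weights is of the same kind. Santana and Dey [10] treat a quadratic equation by induction on the faces, using the lines on a ruled quadric. Theorem 4.1 has to recover every point of the section, and a $C^2$ hypersurface need not contain any lines. The Carathéodory numbers of Bárány and Karasev [11] count the points in a single combination, whereas here combinations may be iterated.

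For degenerate $q$, Theorem 4.1 gives only an upper bound. We have not determined the corresponding number for $m\ge2$ outside the setting of Theorem 3.3.

## § 5. Some applications.

Our first application is to descent by feasible mixtures. Let $S$ be any subset of $X$ containing a point $\bar x\in D=G\cap H$. Put
$$A_0=S,\qquad A_{j+1}=A_j\cup(\operatorname{co}_kA_j\cap D),\qquad A=\bigcup_jA_j.$$
Thus $A$ consists of the points which can be produced from $S$ by mixing at most $k$ available points at a time, every mixture being feasible. This set satisfies (2.1) with $N=X$, and $\operatorname{cone}(A-\bar x)=\operatorname{cone}(S-\bar x)$. Theorems 3.1 and 3.2 therefore give the following.

**THEOREM 5.1.** *Assume (D), let $Y=R^p$ with $g'$ linear, and let $k=m+1+\max\{p,1\}$. Then at least one of the following holds:*

- *non-zero multipliers satisfy (3.1) and (3.2) on $\operatorname{cone}(S-\bar x)$;*
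- *every neighborhood of $\bar x$ contains a point $x\in D$ with $f(x)<f(\bar x)$ which is obtained from $S$ by finitely many feasible mixtures of at most $k$ points.*

*The assertion is false with $k-1$ in place of $k$.*

Our second application is to a quadratic form $Q$ on a real vector space $V$. Call a convex combination $\xi=\sum\lambda_i\xi_i$ *balanced* if $Q(\xi)=\sum\lambda_iQ(\xi_i)$. Suppose that a set $F\subset V$ contains all balanced combinations of at most three of its points. Put $h(\xi,z)=z-Q(\xi)$ and $S=\{(\xi,Q(\xi))\mid\xi\in F\}$. Then $\operatorname{co}_3S\cap H\subset S$.

Suppose that some simplex with vertices $(\xi_i,Q(\xi_i))\in S$ meets $H\setminus S$, and let $\Sigma$ be one of least dimension. Its dimension is at least $3$. Lemma 4.3 involves only the affine hull of $\Sigma$, so it applies and shows that $Q$ is semidefinite on the span of the differences $\xi_i-\xi_j$. At the point of $\Sigma$ with weights $\lambda_i$,
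$$h=\sum_{i<j}\lambda_i\lambda_jQ(\xi_i-\xi_j).$$
This vanishes at an interior point, so all $Q(\xi_i-\xi_j)$ vanish and $\Sigma\subset H$. But then $\Sigma\cap S$ is convex and contains the vertices, which is a contradiction. We have proved the following statement, in which the signature plays no part.

**THEOREM 5.2.** *Let $Q$ be a quadratic form on a real vector space. A set which contains all balanced combinations of at most three of its points contains all balanced combinations of its points.*

When $Q$ is the determinant on $2\times2$ matrices, the conclusion says that the set is polyconvex in the sense of Dacorogna and Ribeiro [12], for which Carathéodory's theorem gives a test with six matrices. The role of the sign of $\det(\xi_i-\xi_j)$ in this setting goes back to Šverák [13].

Two points do not suffice in Theorem 5.2. No two of the matrices $0$, $I$, $\operatorname{diag}(2,-1)$ have a non-trivial balanced combination, but the weights $4/9,4/9,1/9$ give the balanced combination $\operatorname{diag}(2/3,1/3)$.
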